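# LARGE DEVIATIONS OF THE TOTAL REFLECTION FOR DIFFUSIONS AND PROJECTED STOCHASTIC APPROXIMATION ALGORITHMS IN CONVEX SETS WITH CONICAL CORNERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G\subset R^d$ be a convex body. Consider a normally reflected diffusion in $G$ with small nondegenerate noise, or a projected Robbins–Monro or Kiefer–Wolfowitz algorithm with nondegenerate Gaussian noise and regularly behaved gains. Let $\ell^\varepsilon$ be the total variation of the reflection term. We prove a joint sample path large deviations principle for the process, its reflection term and $\ell^\varepsilon$. The lower bound holds for every $G$. The upper bound holds when $G$ is locally almost isometric to its tangent cones, as are polytopes, planar bodies and $C^1$ bodies. The action functional is the classical one plus a term computed in the tangent cones. For a diffusion with identity diffusion matrix, this term is given by the Legendre transform of a Robin spectral bound. Up to a weighting of time, the Kiefer–Wolfowitz algorithm has the functional of the diffusion, while the Robbins–Monro algorithm has it for all initial points if and only if $G$ has no corners. We also give a body in $R^3$, with a single nonconical point, for which $\ell^\varepsilon$ has no limit in law.

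## 1. Introduction

This paper is about the amount of pushing needed to keep a system with small noise inside a convex body $G$, that is, a compact convex set with nonempty interior. For a reflected diffusion $x^\varepsilon=z^\varepsilon+\xi^\varepsilon$ this amount is the total variation $\ell^\varepsilon$ of the reflection term $\xi^\varepsilon$, or boundary local time. For a projected stochastic approximation (SA) algorithm it is the sum of the distances from the unprojected iterates to $G$.

Dupuis [9] proved a large deviations principle for $x^\varepsilon$ in any convex body, and showed that the Robbins–Monro (RM) and Kiefer–Wolfowitz (KW) algorithms both inherit it. Bounds on $\ell^\varepsilon$ are a basic tool in that paper. We ask whether $\ell^\varepsilon$ has a large deviations principle of its own, and whether the three processes still share it.

At a corner even the law of large numbers is not the expected one. Take the square $[0,1]^2$, drift $(-1,-1)$ and identity diffusion matrix, and start at the origin. Without noise the total variation at time $t$ is $\sqrt2\,t$. For the diffusion and the KW algorithm it tends to $2t$. For the RM algorithm its limit lies strictly between the two.

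For smooth boundaries the local time is locally a continuous functional of the unrestricted path, which is the setting of Anderson and Orey [2] and Doss and Priouret [8]. In nonsmooth convex sets, the results of [9], Dupuis and Ishii [11], and Ren, Xu and Zhang [17] concern the state of the process. Large deviations of local times for fixed noise and large time are studied in [12] and [15]. Chiang and Sheu [6] treat a related small-noise question, the occupation time of a half-space under a discontinuous drift. We know of no earlier small-noise theorem for the total variation at general corners.

Our main result, Theorem 3.1, gives $(x^\varepsilon,\xi^\varepsilon,\ell^\varepsilon)$ the action functional

$$\int_0^T\big[L(t,\phi,\dot\phi-\dot\eta)+J_m(C_{\phi},\sigma(t,\phi);\dot\eta,\dot\lambda)\big]dt$$

at the path $(\phi,\eta,\lambda)$. Here $L$ is the usual quadratic cost and $C_\phi$ is the tangent cone of $G$ at $\phi$. The new term $J_m$ does not depend on the drift. It is the cost of dividing a prescribed net push among the available normals so as to produce a prescribed total. One has $m=\infty$ for the diffusion and KW, and $m=1$ for RM. The noise is assumed nondegenerate throughout. The lower bound holds for all convex bodies, and the upper bound for the *conical* bodies defined in section 2.

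Several ideas are borrowed. Local rates are defined by subadditivity, as in the work of Dupuis and Ellis [10] on queueing systems. Processes are compared by coupling through a change of measure, as in [3]. Lemma 2.3 is a version for general convex sets of the boundary property of Reiman and Williams [16], and it uses a covering argument of Zajíček [19].

Section 2 gives the assumptions and studies the continuity of the total variation. Section 3 proves the large deviations theorem, and section 4 describes $J_m$. Section 5 treats the SA algorithms. Section 6 shows that the conical condition cannot simply be dropped.

## 2. Assumptions, definitions and the Skorokhod problem

We assume the following.

(i) $G\subset R^d$ is a convex body.

(ii) The drifts $b^\varepsilon(t,x)$ and the $d\times d$ matrices $\sigma^\varepsilon(t,x)$ are continuous on $[0,\infty)\times G$ and Lipschitz in $x$. As $\varepsilon\to0$ they converge uniformly to $b$ and $\sigma$, where $b$, $\sigma$ and $\sigma^{-1}$ are bounded.

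(iii) The *meshes* $m_\varepsilon\in\{1,2,\dots,\infty\}$ converge to some $m\in\{1,2,\dots,\infty\}$.

The parameter $\varepsilon$ may be restricted to a sequence. We write $a=\sigma\sigma'$, and $M_0$ for a finite constant that may change from line to line.

Let $K$ be a closed convex set with nonempty interior. We write $\Pi_K$ for the projection onto $K$, and $n_K(y)$ for the set of *inward* unit normals at $y$. A boundary point is *regular* if it has only one such normal, and a *corner* otherwise. The convergence $K_j\to K$ means locally uniform convergence of the distance functions. The tangent cone of $G$ at $x$ is $C_x=\lim_{k\to\infty}k(G-x)$. For a cone $C$ put $E=C\cap(-C)$, and let $N$ be the cone of inward normals at the apex.

**Definition.** A *chart at $x$ with constant* $\vartheta<1$ is a map $\Psi:R^d\to R^d$ such that $\Psi(x)=0$, the map $y\mapsto\Psi(y)-y$ is $\vartheta$-Lipschitz, and $\Psi(G)$ agrees with $C_x$ near $0$. We call $G$ *conical at* $x$ if there are charts at $x$ with arbitrarily small constant, and *conical* if this holds at every $x\in G$.

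Polytopes are conical. So is every body that near each point is $C^1$-diffeomorphic to its tangent cone, with derivative the identity at that point. This covers $C^1$ bodies and bodies defined by $C^1$ constraints with independent active gradients. Every planar convex body is also conical. Indeed, it is locally the epigraph of a convex function $f$, and $f(u)-f(0)-f'(0;u)$ has a small Lipschitz constant near $0$, so a vertical shear is a chart.

**The Skorokhod problem.** Let $z$ be a continuous input with $z(0)\in K$. The *solution with mesh $m$* is $y=z+\xi$, with $\xi(0)=0$, defined as follows.

- For $m=\infty$ it is the usual solution with normal reflection, which exists and is unique by Tanaka [18].
- For $m<\infty$, $\xi$ is right continuous and changes only at the grid times $j/m$, where $y(j/m)=\Pi_K(y(j/m-))$.

Let $\ell$ be the total variation of $\xi$, and put $A=(\xi,\ell)$. In both cases $d\xi=\nu\,d\ell$ with $\nu(t)\in n_K(y(t))$. Hence, for $\rho\ge0$,

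$$\langle y(t)-p,d\xi(t)\rangle\le-\rho\,d\ell(t)\qquad\text{if the closed ball }B(p,\rho)\subset K.\tag{2.1}$$

The process $x^\varepsilon$ is the solution in $G$, with grid spacing $\varepsilon^2/m_\varepsilon$, for the input

$$z^\varepsilon(t)=x+\int_0^tb^\varepsilon(\bar s,x^\varepsilon(\bar s))\,ds+\varepsilon\int_0^t\sigma^\varepsilon(\bar s,x^\varepsilon(\bar s))\,dw(s).\tag{2.2}$$

Here $\bar s$ is the last grid time not after $s$. If $m_\varepsilon=\infty$, then $\bar s=s$ and $x^\varepsilon$ is the reflected diffusion. We write $A^\varepsilon=(\xi^\varepsilon,\ell^\varepsilon)$ and $\Theta^\varepsilon=(x^\varepsilon,A^\varepsilon)$, and interpolate $\Theta^\varepsilon$ linearly between grid times when $m_\varepsilon<\infty$.

The *rescaled process* $Y(t)=\varepsilon^{-2}x^\varepsilon(\varepsilon^2t)$ is a solution with mesh $m_\varepsilon$ in $\varepsilon^{-2}G$. Its input has the form

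$$Y(0)+\int_0^t\beta\,ds+\int_0^t\varsigma\,dW,\tag{2.3}$$

where $W$ is a Wiener process and $\beta,\varsigma$ are bounded and adapted.

**Lemma 2.1.** *Let $\tau$ be an integer. Suppose that $K_j\to K$, that $m_j\to m$, and that $z_j\to z$ uniformly on $[0,\tau]$. Then $(y_j,\xi_j)\to(y,\xi)$ uniformly. If $m<\infty$, or if $y(t)$ is regular for $d\ell$-almost every $t$, then also $\ell_j\to\ell$ uniformly.*

*Proof.* For $m<\infty$ this is the continuity of projections, so let $m=\infty$. We first bound $\ell_j$ by a standard device (cf. [5]). Choose a ball $B(p,\rho)$ and a smooth path $g$ such that, for large $j$, $B(p,\rho)\subset K_j$ and $\|z_j-g\|\le\rho/2$. Put
$$h_j=g+\xi_j-p=y_j-(p+z_j-g).$$
By (2.1),
$$|h_j(t)|^2+\rho\,\ell_j(t)\le|h_j(0)|^2+2\int_0^t|h_j||\dot g|\,ds .$$
Thus $y_j$ and $\ell_j$ are uniformly bounded. It follows that
$$\delta_j=\sup_t\big[|z_j-z|+\operatorname{dist}(y,K_j)+\operatorname{dist}(y_j,K)\big]\to0 .$$
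Using (2.1) again,
$$|\xi_j(t)-\xi(t)|^2\le2\int_0^t\langle\xi_j-\xi,d\xi_j-d\xi\rangle\le2\delta_j\,(\ell_j(\tau)+\ell(\tau))\to0 .$$

Let $\ell^*$ be a pointwise limit of $\ell_j$ along a subsequence. For each $t$ there are a unit vector $e$ and a number $c(t)>0$ with $\langle e,\nu\rangle\ge c(t)$ on $n_K(y(t))$. We can take $c(t)=1$ unless $y(t)$ is a corner.

If $t_j\to t$, every limit of normals of $K_j$ at $y_j(t_j)$ lies in $n_K(y(t))$. So for $c<c(t)$ there is a neighborhood of $t$ on which $c\,d\ell_j\le\langle e,d\xi_j\rangle$ for large $j$. In the limit, $c\,d\ell^*\le d\ell$ on that neighborhood.

Hence $d\ell^*$ has a density with respect to $d\ell$, and this density is at most $1/c(t)$, which equals $1$ almost everywhere. Lower semicontinuity of total variation gives $d\ell^*\ge d\ell$. Thus $\ell^*=\ell$, and monotonicity makes the convergence uniform. Q.E.D.

Call $K$ *admissible* with constant $\rho>0$ if there is a concave $C^2$ function $F$ on $R^d$ with
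$$|\nabla F|\le1,\qquad\|D^2F\|\le1,\qquad\langle\nabla F(y),\nu\rangle\ge\rho\ \text{ for }\nu\in n_K(y).$$
Let $x_0$ be an interior point of $G$. The sets $\varepsilon^{-2}G$ with $\varepsilon\le1$ are admissible, with $F(y)=-(1+|y-\varepsilon^{-2}x_0|^2)^{1/2}$. The cones $C_x$ are admissible, with $F(y)=\langle x_0-x,y\rangle/\operatorname{diam}G$. One constant $\rho$ serves for all these sets.

**Lemma 2.2.** *Let $Y$ be a solution, with any mesh, in an admissible set, for the input (2.3). For integer $k$ put*
$$B_k=\sup_{k\le t\le k+1}|Y(t)-Y(k)|+\ell(k+1)-\ell(k).$$
*Then $E[\exp(c_0B_k^2)\mid\mathcal F_k]\le2$, where $c_0>0$ depends only on $d$, $\rho$ and the bounds on $\beta$ and $\varsigma$.*

*Proof.* Take $k=0$, and apply Itô's formula to the convex function $(1+|y-Y(0)|^2)^{1/2}$ and to the concave function $F$. A jump of $\xi$ changes the first by at most, and the second by at least, the inner product of the jump with the gradient at the new position. We obtain $|Y(t)-Y(0)|\le1+M_0t+\mathcal M_1(t)$ and

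$$\rho\,\ell(t)\le|Y(t)-Y(0)|+\int_0^t|\beta|\,ds+M_0t+\mathcal M_2(t).\tag{2.4}$$

The $\mathcal M_i$ are continuous martingales with quadratic variation at most $M_0t$. The exponential martingale inequality completes the proof. Q.E.D.

**Lemma 2.3.** *Let $m=\infty$, and let the input be $y_0+b_0t+\sigma_0W(t)$ with $\sigma_0$ invertible. Then, almost surely, $Y(t)$ is regular for $d\ell$-almost every $t$.*

*Proof.* By localization we may take $K\subset B(0,R)$ and work on $[0,1]$.

We first cover the corners by countably many surfaces of codimension two. Let $f=\operatorname{dist}(\cdot,K)$. At a corner $x$ the subdifferential of $f$ has dimension at least two. After a permutation of coordinates, its projection on the first coordinate plane therefore contains points $q$, $q+\delta e_1$, $q+\delta e_2$ with $q$ and $\delta>0$ rational. Write $x=(x',x'')$ with $x'\in R^2$, and define
$$h_q(x'')=\min_{|u|\le R}[f(u,x'')-\langle q,u\rangle].$$
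This function is convex and 1-Lipschitz. For each of the three points above, the minimum is attained at $u=x'$. Hence $U(x)=0$, where
$$U_i(x)=x_i-\big[h_q(x'')-h_{q+\delta e_i}(x'')\big]/\delta,\qquad i=1,2.$$
There are only countably many such maps $U$, so it suffices to show that $d\ell$ does not charge $\{t:U(Y(t))=0\}$ for one of them.

We claim that
$$E\int_0^1|U(Y(t))|^{-1}dt<\infty.\tag{2.5}$$
Put $a_0=\sigma_0\sigma_0'$. For every smooth convex 1-Lipschitz $h$, Itô's formula and Lemma 2.2 give $E\int_0^1\operatorname{tr}(a_0D^2h)(Y)\,dt\le M_0$. So the mollifications $U^j$ of $U$ satisfy $E\int_0^1|\operatorname{tr}(a_0D^2U_i^j)(Y)|\,dt\le M_0$. Their derivatives $DU^j$ are uniformly bounded and have the identity as first $2\times2$ block. Consequently $DU^ja_0(DU^j)'\ge c_1I$ for some $c_1>0$.

On $R^2$ the function $H_j(u)=(j^{-2}+|u|^2)^{1/2}$ is convex and 1-Lipschitz, and $\operatorname{tr}D^2H_j\ge1/H_j$. Itô's formula for $H_j(U^j(Y))$ now gives $E\int_0^1H_j(U^j(Y))^{-1}dt\le M_0$. Fatou's lemma proves (2.5).

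For $r\le1$ let $B$ be the sum of $\sup_{t\le s\le t+r^2}|Y(s)-Y(t)|$ and $\ell(t+r^2)-\ell(t)$. Lemma 2.2, applied in $K/r$, gives $E[B^3\mid\mathcal F_t]\le M_0r^3$. If $U(Y)$ vanishes somewhere in $[t,t+r^2]$, then $|U(Y(t))|\le M_0B$. Therefore
$$E\Big[\int_t^{t+r^2}I_{\{U(Y)=0\}}d\ell\,\Big|\,\mathcal F_t\Big]\le M_0\min\big(r,\ r^3|U(Y(t))|^{-2}\big).$$
Integrating over $t$ and dividing by $r^2$ gives
$$E\int_{r^2}^1I_{\{U(Y)=0\}}d\ell\le M_0\,E\int_0^1\min\big(r^{-1},\ r|U(Y(t))|^{-2}\big)dt .$$
The last integrand is at most $|U(Y(t))|^{-1}$, and it tends to zero with $r$ wherever $U\ne0$. Dominated convergence finishes the proof. Q.E.D.

**Lemma 2.4.** *Consider two sequences of solutions on $[0,\tau]$ with inputs of the form (2.3), where the $j$-th members of both sequences are driven by the same Wiener process. Suppose that, for both sequences, the sets converge to $K$, the meshes to $m$, and the initial points to $y_0$. Suppose also that the coefficients are uniformly bounded and converge in measure to constants $(b_0,\sigma_0)$, with $\sigma_0$ invertible. Then each sequence $(Y_j,A_j)$ converges in law to the solution for the limiting data, and the difference of the two sequences tends to zero uniformly in probability.*

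*Proof.* The two inputs converge jointly in law to $(z,z)$, where $z=y_0+b_0t+\sigma_0W$. Apply Lemmas 2.1 and 2.3 and the continuous mapping theorem. Q.E.D.

## 3. Large deviations for the total reflection

Put
$$L(t,x,\beta)=\tfrac12(\beta-b(t,x))'a^{-1}(t,x)(\beta-b(t,x)).$$
Let $C$ be a tangent cone of $G$, let $\sigma_0$ be invertible, and let $q=(w,r)\in R^d\times R$. Let $(Y,A)$ be the solution with mesh $m$ in $C$ for the input $-wt+\sigma_0W(t)$. Define

$$J_m(C,\sigma_0;q)=-\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\frac1n\log P\{|Y(n)|+|A(n)-nq|<\gamma n\}.$$

For a path $\Phi=(\phi,\eta,\lambda)\in H^1[0,T]$ with $\Phi(0)=(x,0,0)$ and $\phi(t)\in G$ for all $t$, set

$$S_x(T,\Phi)=\int_0^T\big[L(t,\phi,\dot\phi-\dot\eta)+J_m(C_\phi,\sigma(t,\phi);\dot\eta,\dot\lambda)\big]dt .\tag{3.1}$$

For all other continuous paths set $S_x(T,\Phi)=\infty$. The integrand is measurable. Indeed, by Lemma 2.4 the law of $(Y(n),A(n))$ is continuous in the data, and $x\mapsto C_x$ is a pointwise limit of continuous maps.

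**Theorem 3.1.** *Under the assumptions of section 2, and for every convex body $G$,*

(a) *for each open set $O$ of paths in the uniform norm,*
$$\liminf_{\varepsilon\to0}\varepsilon^2\log P\{\Theta^\varepsilon\in O\}\ge-\inf_OS_x(T,\cdot).$$

*If $G$ is conical, then in addition*

(b) *$S_x(T,\cdot)$ is lower semicontinuous and has compact level sets;*

(c) *for each closed set $D$ of paths,*
$$\limsup_{\varepsilon\to0}\varepsilon^2\log P\{\Theta^\varepsilon\in D\}\le-\inf_DS_x(T,\cdot).$$

**Comment.** The variation accumulates on the scale $\varepsilon^2$ in both space and time. On that scale the RM algorithm is still a random walk, whereas the KW algorithm is already a diffusion. Since $\ell$ is not continuous in the input, the contraction principle is unavailable. We replace it by a comparison with a process in the tangent cone.

Fix $C$, $b_0$, $\sigma_0$ and $m$. The *cone process* is the solution in $C$ for the input $y+b_0t+\sigma_0W(t)$, and $P^C_y$ denotes its law. For $v\in E$ and $q=(w,r)$ put

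$$I(v,q)=-\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1n\log P_0^C\{|Y(n)-nv|+|A(n)-nq|<\gamma n\}.\tag{3.2}$$

On the event in (3.2), the input at time $n$ is within $\gamma n$ of $n(v-w)$. Change the drift to $v-w$ by the Cameron–Martin formula, and then subtract $tv$ from $Y$, which is allowed because $C+E=C$. This gives

$$I(v,q)=\tfrac12|\sigma_0^{-1}(v-w-b_0)|^2+J_m(C,\sigma_0;q).\tag{3.3}$$

At a time $t\in(0,T)$ where $\Phi$ is differentiable, both $\dot\phi$ and $-\dot\phi$ lie in $C_{\phi(t)}$. So the integrand in (3.1) is $I(\dot\phi,(\dot\eta,\dot\lambda))$ for the data frozen at $(t,\phi(t))$.

Now let $p_k\in C$ and $A_k\in R^{d+1}$ be adapted sequences on a space carrying the Wiener process $W$. Let $(\hat Y_k,\hat A_k)$ be the cone process on $[k,k+1]$, started from $(p_k,0)$ and driven by $W$. Put
$$D_k=|p_{k+1}-\hat Y_k(k+1)|+|A_{k+1}-A_k-\hat A_k(k+1)| .$$
We call the sequence *$\alpha$-close on the events* $H_k\in\mathcal F_k$ if $E[e^{D_k/\alpha}\mid\mathcal F_k]\le2$ on $H_k$. The cone process itself, from any initial point, has $D_k=0$.

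**Lemma 3.1.** *Given $\kappa\in(0,1)$ and $M<\infty$, there is $\gamma_0\in(0,\kappa)$ such that for each $\gamma\le\gamma_0$ there are $\alpha>0$ and $n_0$ with the following property. Let $n\ge n_0$, let the sequence be $\alpha$-close on $H_0,\dots,H_{n-1}$, let $p_0$ be deterministic, and let $y\in C$ satisfy $|y-p_0|\le\gamma n$. Then for all $v$ and $q$,*

$$P\Big(\bigcap_{k<n}H_k\cap\{|p_n-nv|<\gamma n/2,\ |A_n-A_0-nq|<\kappa n\}\Big)$$
$$\le e^{\kappa n}\big[P_y^C\{|Y(n)-nv|<\gamma n,\ |A(n)-nq|<2\kappa n\}\big]^{1-\kappa}+2e^{-Mn}.$$

*Proof.* Let $\delta>0$, to be chosen below. We construct a solution $(Y',A')$ in $C$, started from $y$ and driven by $W$, that tracks the points $p_k$. Put $e_k=|p_k-Y'(k)|$ and $\mu_k=\min(1,\delta/e_k)$. On $[k,k+1]$ give $Y'$ the diffusion matrix $\sigma_0$ and the drift $b_0+u$, where
$$u(t)=\mu_k\big(\hat Y_k(\bar t)-Y'(\bar t)\big).$$

By (2.1) when $m=\infty$, and by the nonexpansiveness of $\Pi_C$ otherwise, the distance $|\hat Y_k-Y'|$ is nonincreasing along the grid. At time $k+1$ it is at most $e^{-\mu_k}e_k$. Thus $|u|\le\delta$, and

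$$e_{k+1}\le e_k-\tfrac12\min(e_k,\delta)+D_k.\tag{3.4}$$

Put $D_k'=|A'(k+1)-A'(k)-\hat A_k(k+1)|$, and choose $\theta$ with $\theta\kappa/2\ge M+2$. By Lemma 2.2 there is $M_1>0$, independent of $\delta\le1$, such that $E[e^{\theta D_k'}\mid\mathcal F_k]\le2e^{M_1}$.

If $\delta$ is small enough, the bound improves to $2$ on $\{e_k\le\delta\}$. Otherwise there would be $\delta_j\to0$ and initial points $p^j,y^j\in C$, with $|p^j-y^j|\le\delta_j$, for which it fails. Along a subsequence, $C-p^j$ and $C-y^j$ converge to the same convex set, which contains $C$. Lemma 2.4 gives $D'\to0$ in probability, and Lemma 2.2 gives uniform integrability of $e^{\theta D'}$. This is a contradiction.

Fix such a $\delta$, with also $\|\sigma_0^{-1}\|\delta\le\kappa$, and put $\gamma_0=\min(\kappa/2,\ \delta/(4+4M_1))$. Given $\gamma\le\gamma_0$, take $\alpha$ so small that
$$P\Big\{\sum_{k<n}I_{H_k}D_k>\gamma n/4\Big\}\le2^ne^{-\gamma n/4\alpha}\le e^{-Mn}.$$

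Suppose that this event fails and that all the $H_k$ occur. Summing (3.4) shows that the number $n'$ of indices $k<n$ with $e_k>\delta$ satisfies
$$n'\le\frac{5\gamma n}{2\delta}<\frac{n}{1+M_1}.$$
In particular some $e_k\le\delta$. Then (3.4) gives $e_n\le\delta+\gamma n/4\le\gamma n/2$ for $n\ge4\delta/\gamma$.

The variable $\exp(\theta\sum_{k<n}D_k'-n\log2-M_1n')$ has mean at most one. Hence
$$P\Big\{\sum_{k<n}D_k'>\kappa n/2,\ M_1n'\le n\Big\}\le e^{-Mn}.$$
Outside the two exceptional events, on $\bigcap H_k$, we therefore have
$$|p_n-Y'(n)|\le\gamma n/2,\qquad|A_n-A_0-A'(n)|<\kappa n .$$

Finally, let $Q$ be the Girsanov measure that removes the drift $u$. Under $Q$ the law of $(Y',A')$ is $P_y^C$. Since $|\sigma_0^{-1}u|\le\kappa$, Hölder's inequality gives $P(B)\le e^{\kappa n}Q(B)^{1-\kappa}$ for all $B\in\mathcal F_n$. Q.E.D.

**Lemma 3.2.** *Let $v\in E$, $I(v,q)<\infty$ and $\kappa>0$. For all small $\gamma$, and then for all large $n$,*
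$$\inf_{y\in C,\ |y|\le\gamma n}P_y^C\{|Y(n)-nv|<\gamma n,\ |A(n)-nq|<\kappa n\}\ge e^{-n(I(v,q)+\kappa)}.\tag{3.5}$$
*Moreover, the upper limit in (3.2) may be replaced by a lower limit.*

*Proof.* Apply Lemma 3.1 to the cone process started at $0$, with $M=I(v,q)+2$ and a sufficiently small value in place of $\kappa$. By (3.2), this proves (3.5) for infinitely many $n$. Let $n_1$ be one of them. The Markov property and the invariance of $C$ under translation by $v$ give, for every $k$,
$$P_0^C\{|Y(kn_1)-kn_1v|<\gamma n_1,\ |A(kn_1)-kn_1q|<\kappa kn_1\}\ge e^{-kn_1(I(v,q)+\kappa)} .$$
By Lemma 2.2, fewer than $n_1$ further units of time change $(Y,A)$ by a bounded amount, with probability at least $1/2$. Since $\kappa$ is arbitrary, the last assertion of the lemma follows. Repeating the first step now gives (3.5) for all large $n$. Q.E.D.

**Lemma 3.3.** *Let the rescaled process start at an integer time from $y$, and let $y'\in\varepsilon^{-2}G$. Measure time and $A$ from the start. For $n\ge n_0(\gamma)$ and small $\varepsilon$,*
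$$P\{|Y(n)-y'|<\gamma n,\ |A(n)|\le M_0(n+|y'-y|)\}\ge\exp\big(-M_0(n+|y'-y|^2/n)\big),$$
*where $M_0$ does not depend on $\gamma$, $n$ or $\varepsilon$.*

*Proof.* Let $Q$ be the Girsanov measure under which the drift is $V=(y'-y)/n$. The segment $y+tV$, $0\le t\le n$, lies in $\varepsilon^{-2}G$. So Itô's formula and (2.1) give $E_Q|Y(n)-y'|^2\le M_0n$. By (2.4), $E_Q\ell(n)\le M_0(n+|y'-y|)$. Hence the event $B$ in the statement has $Q(B)\ge1/2$ for large $n$. Now use
$$Q(B)^2\le P(B)\,E_P(dQ/dP)^2\le P(B)\,e^{M_0n(1+|V|^2)}.$$
Q.E.D.

**Lemma 3.4.** *Let $G$ be conical at $x$, and let $\alpha>0$. Take $C=C_x$, $b_0=b(t,x)$ and $\sigma_0=\sigma(t,x)$. There are charts $\Psi$ at $x$ with arbitrarily small constant, each with a radius $R>0$, such that for small $\varepsilon$ the sequence*
$$p_k=\Pi_C\big(\varepsilon^{-2}\Psi(x^\varepsilon(k\varepsilon^2))\big),\qquad A_k=\varepsilon^{-2}A^\varepsilon(k\varepsilon^2)$$
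*is $\alpha$-close on the events $H_k=\{|k\varepsilon^2-t|\le R,\ |x^\varepsilon(k\varepsilon^2)-x|\le R\}$.*

*Proof.* Let $\Psi_j$ be a chart with constant $1/j$. Choose $R_j\le1/j$ so that $\Psi_j(G)$ and $C$ agree in $B(0,4R_j)$. Suppose the assertion fails for infinitely many $j$. Then the required bound fails for some $\varepsilon_j^2\le R_j/j$, at a time within $R_j$ of $t$, from a point $y_j\in G$ within $R_j$ of $x$.

The homeomorphism
$$y\mapsto\varepsilon_j^{-2}\big[\Psi_j(y_j+\varepsilon_j^2y)-\Psi_j(y_j)\big]$$
moves $y$ by at most $|y|/j$. It carries $\varepsilon_j^{-2}(G-y_j)$ onto a set that agrees with $C-\varepsilon_j^{-2}\Psi_j(y_j)$ in $B(0,2j)$. Along a subsequence these two convex sets therefore have a common limit, which contains $C$. By Lemma 2.4, $D\to0$ in probability. By Lemma 2.2, $Ee^{D/\alpha}\to1$, which is a contradiction. Q.E.D.

We also need two consequences of Lemma 2.2 for the rescaled process. With $k$ ranging over the integers in $[0,T/\varepsilon^2]$,

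$$P\{\varepsilon^2\max_kB_k>\delta\}\le2(T\varepsilon^{-2}+1)e^{-c_0\delta^2/\varepsilon^4},\qquad P\Big\{\varepsilon^2\sum_kB_k^2>s\Big\}\le2^{T\varepsilon^{-2}+1}e^{-c_0s/\varepsilon^2}.\tag{3.6}$$

The linear interpolation of $\Theta^\varepsilon$ at the times $k\varepsilon^2$ is within $M_0\varepsilon^2\max B_k$ of $\Theta^\varepsilon$. The squared $L^2$ norm of its derivative is at most $M_0\varepsilon^2\sum B_k^2$. So for each $M$ there is a closed ball $\mathcal K_M$ in $H^1$, compact in the uniform norm, such that

$$\limsup_{\varepsilon\to0}\varepsilon^2\log P\{\operatorname{dist}(\Theta^\varepsilon,\mathcal K_M)>\delta\}\le-M\quad\text{for every }\delta>0.\tag{3.7}$$

**Proof of (a).** Let $\Phi=(\phi,\chi)$, with $\chi=(\eta,\lambda)$, have finite action $S$. Fix $\delta>0$, and choose $M$ with $M\delta>S+1$. Put $h=n\varepsilon^2$ and $t_k=kh$, and let $\Delta_k$ denote the increment over $[t_k,t_{k+1}]$. For $t\in[t_k,t_{k+1})$ with $t_{k+1}\le T$, define
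$$f(t)=-\frac1n\log\inf_yE\Big[e^{-M|\Delta_kA^\varepsilon-\Delta_k\chi|/\varepsilon^2};\ |x^\varepsilon(t_{k+1})-\phi(t_{k+1})|<\gamma h\ \Big|\ x^\varepsilon(t_k)=y\Big].$$
The infimum is over $y\in G$ with $|y-\phi(t_k)|\le\gamma h$. Set $f=0$ on the remaining interval.

Let $\Phi^*\in L^2$ be the Hardy–Littlewood maximal function of $|\dot\Phi|$. For $\gamma\le1$ and $n\ge n_0(\gamma)$, Lemma 3.3 gives
$$0\le f\le M_0(1+M)(1+\Phi^{*2}).$$

Now let $t$ be a point of differentiability of $\Phi$, and put $C=C_{\phi(t)}$, $v=\dot\phi(t)$, $q=\dot\chi(t)$. Let $\varepsilon\to0$ with $n$ fixed. For the interval that contains $t$ we have $\varepsilon^{-2}\Delta_k\Phi\to n(v,q)$. Moreover $\varepsilon^{-2}(\phi(t)-\phi(t_k))$ is a bounded multiple of $v\in E$, up to $o(1)$. Hence $\varepsilon^{-2}(G-\phi(t_k))\to C$. No conical assumption is needed here, since we magnify about a fixed point.

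Apply Lemma 2.4 to convergent sequences of rescaled initial points. It gives
$$\limsup_{\varepsilon\to0}f(t)\le-\frac1n\log\inf_{y\in C,\ |y|\le\gamma n}E_y^C\big[e^{-M|A(n)-nq|};\ |Y(n)-nv|<\gamma n\big].$$
By Lemma 3.2, for almost every $t$,
$$\limsup_{\gamma\to0}\ \limsup_{n\to\infty}\ \limsup_{\varepsilon\to0}f(t)\le I(v,q).$$
We use Fatou's lemma three times, along sequences. For any $\kappa\in(0,1)$ it provides $\gamma$ and $n$ with $\limsup_\varepsilon\int_0^Tf\,dt\le S+\kappa$.

By the Markov property,
$$E\Big[e^{-M\sum_k|\Delta_kA^\varepsilon-\Delta_k\chi|/\varepsilon^2};\ |x^\varepsilon(t_k)-\phi(t_k)|<\gamma h\text{ for all }k\Big]\ge\exp\Big(-\varepsilon^{-2}\int_0^Tf\,dt\Big).$$
The paths on which the sum exceeds $\delta$ contribute at most $e^{-M\delta/\varepsilon^2}$, which is negligible. On the other paths, $\Theta^\varepsilon$ is within $\delta+\gamma h$ of $\Phi$ at every $t_k$. The first bound in (3.6) controls the remaining times. Thus
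$$\liminf_{\varepsilon\to0}\varepsilon^2\log P\{\|\Theta^\varepsilon-\Phi\|<2\delta\}\ge-S-\kappa,$$
and (a) follows. Q.E.D.

**Proof of (b) and (c).** It suffices to prove that, for every $\Phi$,

$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\varepsilon^2\log P\{\|\Theta^\varepsilon-\Phi\|<\delta\}\le-S_x(T,\Phi).\tag{3.8}$$

Indeed, (3.7) and (3.8) give (c) by a finite covering. By (a), equality holds in (3.8), which implies lower semicontinuity. Also, (a) and (3.7) give $\{S_x(T,\cdot)<M\}\subset\mathcal K_M$.

In view of (3.7), we may assume that $\Phi=(\phi,\chi)\in H^1$, that $\Phi(0)=(x,0,0)$, and that $\phi$ stays in $G$. Let $t$ be a point of differentiability, define $C,v,q$ as before, and let $0<I_0<I_1<I(v,q)$. Choose $\kappa$ so small that $(1-\kappa)I_1-\kappa\ge I_0$ and, for large $n$,
$$P_0^C\{|Y(n)-nv|<\kappa n,\ |A(n)-nq|<2\kappa n\}\le e^{-nI_1}.$$
Take $\gamma$ and $\alpha$ from Lemma 3.1 with $M=I_0+1$. Then take a chart at $\phi(t)$ from Lemma 3.4, with constant $\vartheta$ satisfying $\vartheta(1+|v|)<\gamma/8$.

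Let $h$ be small, let $\delta$ be much smaller than $\gamma h$, and let $\varepsilon$ be small. Number the multiples of $\varepsilon^2$ in $[t,t+h]$ by $0,\dots,n$, so that $n\varepsilon^2\to h$. If $|\Theta^\varepsilon-\Phi|<\delta$ at these times, then all the $H_k$ occur, and
$$|p_0|\le\gamma n,\qquad|p_n-nv|<\gamma n/2,\qquad|A_n-A_0-nq|<\kappa n .$$
Apply Lemma 3.1 with $y=0$. Conditionally on the past up to the first of these times, the event has probability at most $3e^{-nI_0}$. So every sufficiently short interval $[t,t+h]$ costs at least $I_0h$, once $\delta$ is small.

To finish, choose finitely many disjoint compact sets $T_i$ of points of differentiability, and numbers $I_i>0$, such that the integrand of (3.1) exceeds $I_i$ on $T_i$. The sum $\sum I_i|T_i|$ can be made to exceed any number below $S_x(T,\Phi)$. By Vitali's theorem, each $T_i$ is covered, up to a set of arbitrarily small measure, by finitely many disjoint intervals of the kind just considered. If they are short enough, intervals belonging to different $T_i$ are disjoint as well. Multiplying the conditional bounds gives (3.8). Q.E.D.

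## 4. Properties of the action functional

Fix $C$ and $\sigma_0$, and write $J_m(q)=J_m(C,\sigma_0;q)$. Let
$$I(q)=\tfrac12|\sigma_0^{-1}w|^2+J_m(q),\qquad q=(w,r),$$
which is the rate (3.2) for $b_0=0$ and $v=0$.

**Lemma 4.1.** *The function $I$ is convex and lower semicontinuous. If $w\notin N$, then $J_m(w,r)=\infty$ for all $r$. If $w\in N$, then $J_m(w,r)=0$ for some $r$.*

*Proof.* Lower semicontinuity follows from (3.2). For convexity, apply Lemma 3.2 on two consecutive time intervals, taking the final tolerance of the first smaller than the initial tolerance of the second. The second assertion holds because $\xi(n)\in N$.

Let $w\in N$, and let the drift be $-w$. The path $Y(nt)/n$ is a solution in $C$ with mesh $nm$, and its input tends to $-wt$. By Lemma 2.1, $Y(n)/n\to0$ and $\xi(n)/n\to w$ in probability. By Lemma 2.2 the variables $\ell(n)/n$ are tight. Any $r$ in the support of a limit law has $J_m(w,r)=0$. Q.E.D.

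Thus minimizing the integrand of (3.1) over $\dot\lambda$, and then over $\dot\eta$, returns the integrand of [9].

Call $\nu$ a *regular normal* of $C$ if it is the normal at a regular boundary point. Let $\Gamma$ be the closed convex cone generated by the vectors $(\nu,1)$ with $\nu$ a regular normal. We say that $C$ is *circumscribed* if there is a vector $u$ with $\langle u,\nu\rangle=1$ for all regular normals. Geometrically, a ball is then tangent to all the corresponding supporting hyperplanes. Planar cones, circular cones, and polyhedral cones with independent facet normals are circumscribed. The cone $\{y_3\ge\max(|y_1|,2|y_2|)\}$ is not.

For $\theta=(p,\alpha)\in R^d\times R$ define

$$\Lambda(\theta)=\sup\Big\{\frac12\int_{\partial C}(\langle p,\nu\rangle+\alpha)f^2dS-\frac12\int_C|\nabla f|^2dy:\ f\in H^1(C),\ \|f\|_{L^2}=1\Big\}.\tag{4.1}$$

Then $-2\Lambda(\theta)$ is the bottom of the spectrum of a Robin Laplacian on $C$.

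We use the following known facts about a convex, hence Lipschitz, domain. Reflected Brownian motion is the process associated with the form $\frac12\int|\nabla f|^2$ on $H^1$, and $\ell$ has Revuz measure $\frac12dS$ [4], [13]. By pathwise uniqueness this is Tanaka's process. Consequently [1], the operators
$$Q_tf(y)=E_y[e^{\langle\theta,A(t)\rangle}f(Y(t))]$$
form the self-adjoint semigroup of the quadratic form in (4.1), and $\|Q_t\|=e^{t\Lambda(\theta)}$.

**Theorem 4.1.** *Let $m=\infty$.*

(a) *$J_\infty$ is finite exactly on $\Gamma$.*

(b) *If $C$ is circumscribed, then $\Gamma=\{(w,\langle u,w\rangle):w\in N\}$ and $J_\infty=0$ on $\Gamma$. Otherwise there is a $w$ for which $J_\infty(w,r)$ is finite for a whole interval of values of $r$.*

(c) *If $\sigma_0$ is the identity, then*
$$J_\infty(w,r)=\sup_{p,\alpha}\big[\langle p,w\rangle+\alpha r-\Lambda(p,\alpha)\big]-\tfrac12|w|^2 .$$

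*Proof.* (a) By Lemma 2.3, $A(n)\in\Gamma$ almost surely. So $J_\infty=\infty$ off $\Gamma$.

Let $\nu$ be the normal at a regular point $p$, scaled so that $|p|\le1/4$, and let $r\ge0$. Start the cone process with drift $-r\nu$ at $\gamma np$. The limit of $Y(nt)/n$ rests at the regular point $\gamma p$. Lemma 2.1 therefore gives $A(n)/n\to(r\nu,r)$ in probability. Lemma 3.1, with $y=0$, moves the initial point to the apex and shows that $J_\infty(r\nu,r)=0$.

Hence $I(r\nu,r)\le\frac12\|\sigma_0^{-1}\|^2r^2$. By convexity and lower semicontinuity, the same bound holds at every $(w,r)\in\Gamma$.

(b) If $C$ is circumscribed, then $r=\langle u,w\rangle$ on $\Gamma$, and the assertion follows from (a) and Lemma 4.1. If it is not, the linear space $\Gamma-\Gamma$ is not the graph of a linear function of $w$, so it contains $(0,1)$. Then $\Gamma$ contains a segment parallel to the $r$-axis.

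(c) By Lemma 4.1 and convex duality, it is enough to prove that $\Lambda=I^*$, where $I^*(\theta)=\sup_q[\langle\theta,q\rangle-I(q)]$.

Let $I(q)<\infty$, and put $B=C\cap B(0,\gamma n)$. By Lemma 3.2,
$$Q_nI_B\ge\exp n\big[\langle\theta,q\rangle-I(q)-\kappa-\kappa|\theta|\big]\quad\text{on }B.$$
Integrating over $B$ and using $\|Q_n\|=e^{n\Lambda(\theta)}$ gives $I^*\le\Lambda$.

Conversely, in (4.1) it suffices to consider bounded $f\ge0$ supported in some ball $B(0,R)$. Let $\Lambda_f$ be the value of the form at such an $f$. The spectral theorem and Jensen's inequality give
$$e^{n\Lambda_f}\le\langle f,Q_nf\rangle\le M_0\sup_{y\in C,\ |y|\le R}E_y\big[e^{\langle\theta,A(n)\rangle};\ |Y(n)|\le R\big].$$
For any $q$ and any $I_0<I(q)$, Lemma 3.1 shows that, for small $\kappa$ and large $n$,
$$\sup_{y\in C,\ |y|\le R}P_y\{|Y(n)|\le R,\ |A(n)-nq|<\kappa n\}\le e^{-nI_0}.$$
By Lemma 2.2, large values of $|A(n)|/n$ make a negligible contribution to the expectation above. Covering the remaining values by finitely many balls gives $\Lambda_f\le I^*(\theta)$. Q.E.D.

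For example, let $b=0$, let $\sigma$ be the identity, and let $\phi(t)\in\partial G$. Minimizing the integrand of (3.1) over $\dot\eta$ gives, for $\dot\lambda\ge0$,
$$\tfrac12|\dot\phi|^2+\frac{\dot\lambda^2}{4\Lambda(0,1)}.$$
Here $2\Lambda(0,1)$ is the constant of the cone $C_{\phi(t)}$ that appears in the Robin eigenvalue asymptotics of Levitin and Parnovski [14].

## 5. Stochastic approximation

Let $b$ and $\sigma$ be Lipschitz and independent of time, with $\sigma$ invertible on $G$. Let $\zeta_n$ be independent standard Gaussian vectors. For $n\ge N$ consider

$$X_{n+1}=\Pi_G(\tilde X_{n+1}),\qquad\tilde X_{n+1}=X_n+a_nb(X_n)+a_n\sigma(X_n)\zeta_n/c_n,\qquad X_N=x.$$

In the RM case $c_n\equiv1$. In the KW case $c_N\to0$. The gains may also depend on $N$, so constant gains are included.

Put $t_n=\sum_{N\le i<n}a_i$. Let $\Theta^N$ be the piecewise linear path whose value at $t_n$ is
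$$\Big(X_n,\ \sum_{N<i\le n}(X_i-\tilde X_i),\ \sum_{N<i\le n}|X_i-\tilde X_i|\Big).$$
We assume that $a_N/c_N^2\to0$ and that there are positive continuous functions $h$ and $g$ with
$$\frac{a_n}{a_N}-h(t_n)\to0,\qquad\frac{a_n/c_n^2}{a_N/c_N^2}-g(t_n)\to0,$$
uniformly for $t_n\le T+1$, as $N\to\infty$.

**Theorem 5.1.** *Under these assumptions $\Theta^N$ satisfies the conclusions of Theorem 3.1, with $a_N/c_N^2$ in place of $\varepsilon^2$ and with action functional*
$$\int_0^T\frac1{g(t)}\big[L(\phi,\dot\phi-\dot\eta)+J_m(C_\phi,\sigma(\phi);\dot\eta,\dot\lambda)\big]dt .$$
*Here $m=1$ for RM and $m=\infty$ for KW. Part (a) holds for every convex body, and parts (b) and (c) for conical bodies.*

*Proof.* Use the clock $s_n=(n-N)a_N$. In this clock the algorithm is (2.2), with $m_\varepsilon=[c_N^{-2}]$, $\varepsilon^2=a_Nm_\varepsilon$, and
$$b^\varepsilon(s_n,\cdot)=\frac{a_n}{a_N}\,b,\qquad\sigma^\varepsilon(s_n,\cdot)=\frac{a_n}{a_Nc_n\sqrt{m_\varepsilon}}\,\sigma .$$
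We interpolate these coefficients in time and keep them constant beyond the horizon. They converge uniformly to $hb$ and $\sqrt{hg}\,\sigma$, and the two clocks are related in the limit by $ds=dt/h(t)$. Theorem 3.1 applies. By (3.7), the uniformly small error in the time change is negligible.

It remains to compute the functional. Scaling in space gives, for $k>0$,
$$J_m(C,k\sigma_0;kq)=J_m(C,\sigma_0;q).$$
Brownian scaling, together with the last assertion of Lemma 3.2, gives
$$J_\infty(C,\sigma_0;kq)=k^2J_\infty(C,\sigma_0;q).$$
Velocities in the clock $s$ are $h$ times those in the clock $t$, and $g=h$ in the RM case. In both cases, then, the integrand in the clock $s$ is $(h/g)(L+J_m)$. Q.E.D.

**Theorem 5.2.** *If $x$ is an interior or a regular point of $G$, then $J_1=J_\infty$ on the cone $C_x$. If $x$ is a corner, there is a $q$ with $J_1(q)<\infty=J_\infty(q)$. Hence, with the same weight $g$, the RM and KW functionals agree for all initial points if and only if $\partial G$ is $C^1$.*

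*Proof.* At an interior point $A=0$. At a regular point $A=(\nu,1)\ell$ for every mesh. In both cases Lemma 4.1 shows that $J_m$ is zero on $\Gamma$ and infinite elsewhere.

At a corner, $N$ spans $E^\perp$ and has dimension at least two. Let $w$ be a unit vector in the relative interior of $N$. A regular point $p$ of $C$ does not lie in $E$, and its normal $\nu$ satisfies $\langle\nu,p\rangle=0$. The function $\langle\cdot,p\rangle$ is nonnegative on $N$ and not identically zero there. So every regular normal lies on the relative boundary of $N$, and $\langle\nu,w\rangle\le c$ for some $c\in(0,1)$. By Theorem 4.1(a), $J_\infty(w,r)=\infty$ for $r<1/c$.

Now let $m=1$, and let $Z_k=-w+\sigma(x)\zeta_k$ be the increments of the input. Choose $\delta<1/c-1$ so small that $-\Pi_{E^\perp}Z_k\in N$ whenever $|Z_k+w|<\delta$. Condition on this inequality for all $k<n$. The conditioning event has probability $p_\delta^n$, with $p_\delta>0$.

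On that event $Y(k)$ stays in $E$, and the $k$-th correction is $-\Pi_{E^\perp}Z_k$. The conditioned increments are i.i.d., and by symmetry their mean is $-w$. The law of large numbers gives $Y(n)/n\to0$ and $A(n)/n\to(w,r)$ for some $r\le1+\delta$. Hence $J_1(w,r)\le-\log p_\delta<\infty$.

The path $(x,tw,tr)$ therefore has finite RM action and infinite KW action. Finally, a convex body has no corners exactly when its boundary is $C^1$. Q.E.D.

**Example.** We return to the square of section 1, with constant gains. The quadrant is circumscribed, with $u=(1,1)$. For $m=\infty$ the action vanishes only at $\phi=0$, $\eta=(t,t)$, $\lambda=2t$. Thus $\ell^\varepsilon(t)\to2t$ in probability.

For RM, until the far sides are reached, the rescaled coordinates are independent ergodic chains $y_{k+1}=(y_k-1+\zeta_k)^+$. The far sides are reached by time $T$ with probability tending to zero. Let $R_1$ and $R_2$ be independent copies of the stationary correction $(y_k-1+\zeta_k)^-$, which has mean one. The ergodic theorem gives
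$$\ell^\varepsilon(t)\to t\,E(R_1^2+R_2^2)^{1/2}$$
in probability. By Jensen's inequality and the triangle inequality, both strict here, this limit lies strictly between $\sqrt2\,t$ and $2t$.

## 6. Extensions and comments

### 6.1 A body with one nonconical point

A convex body has a tangent cone at every point, so one might expect all of Theorem 3.1 to hold without the conical condition. It does not. The example below alternates between two shapes on widely separated scales. For a related oscillation phenomenon, concerning Robin eigenvalues of planar Lipschitz domains, see [7].

**Theorem 6.1.** *There is a convex body $G\subset R^3$, conical at every point except the origin, with the following property. For the reflected diffusion started at $0$, with $b=-e_3$ and identity diffusion matrix, both $\sqrt2\,T$ and $(1+\sqrt2)T/2$ are limit points of $E\ell^\varepsilon(T)$. In particular $\ell^\varepsilon(T)$ has no limit in law, and parts (b) and (c) of Theorem 3.1 do not both hold.*

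*Proof.* Put $s_k=1/k!$, and define
$$\psi(u)=\sum_{k\ge1}s_k(|u|-s_k^2)^+,\qquad G=\{\max(|x_1|,\psi(x_2))\le x_3\le1\}.$$
Near any point other than $0$, the body $G$ is polyhedral.

Let $\beta=2/\varepsilon^2$. By the facts quoted in section 4 and Girsanov's theorem, the probability $\pi$ on $G$ with density proportional to $e^{-\beta x_3}$ is invariant. Moreover $E_\pi\ell^\varepsilon(t)=t\,r_\varepsilon$, where
$$r_\varepsilon=\frac{\int_{\partial G}e^{-\beta x_3}dS}{\beta\int_Ge^{-\beta x_3}dx}.$$
The cut at $x_3=1$ has an exponentially small effect. Integrating out $x_3$ and $x_1$ gives

$$r_\varepsilon=\frac{\int\big(\beta\psi\sqrt{1+\psi'^2}+\sqrt2\big)e^{-\beta\psi}dx_2}{\int(\beta\psi+1)e^{-\beta\psi}dx_2}+o(1).\tag{6.1}$$

We substitute $x_2=d_ku$ along two sequences of values of $\beta$. In both we use $\sum_{j>k}s_j\le s_k/k$.

1. Take $d_k=s_k^2$ and $\beta=\sqrt k/(s_kd_k)$. Then $\beta\psi(d_ku)$ tends to $0$ for $|u|<1$ and to $\infty$ for $|u|>1$.
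2. Take $d_k=ks_k^2$ and $\beta=1/(s_kd_k)$. Then $\beta\psi(d_ku)\to|u|$.

In both cases $\beta\psi(d_ku)\ge(|u|-1)^+$, and $\psi'(d_ku)\to0$ boundedly. By dominated convergence in (6.1), $r_\varepsilon\to\sqrt2$ in the first case and $r_\varepsilon\to(1+\sqrt2)/2$ in the second.

Under $\pi$ the variables $\beta x_1$, $x_2/d_k$ and $\beta x_3$ are tight. Since $\beta d_k^2\to0$ along both sequences, $|x|/\varepsilon\to0$ in $\pi$-probability.

Fix $\tau\in(0,T)$. Drive solutions $x^\varepsilon$ and $\tilde x^\varepsilon$, started at $0$ and at $y$, by the same noise, and add the drift $(x^\varepsilon-\tilde x^\varepsilon)/(\tau-t)$ to the second. By (2.1) they meet by time $\tau$, and the added drift is at most $|y|/\tau$. Girsanov's theorem and Pinsker's inequality then bound the total variation distance between the laws at time $\tau$, from $0$ and from $y$, by $|y|/(\varepsilon\sqrt\tau)$. Thus, along both sequences, the law of $x^\varepsilon(\tau)$ differs from $\pi$ by $o(1)$ in total variation.

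By Lemma 2.2, $E\ell^\varepsilon(\tau)\le M_0(\tau+\varepsilon^2)$, and $\ell^\varepsilon(T)$ has bounded second moments, uniformly in the initial point. Hence
$$E\ell^\varepsilon(T)=Tr_\varepsilon+O(\tau)+o(1).$$
Letting $\tau\to0$ gives the two limit points. By uniform integrability, $\ell^\varepsilon(T)$ has no limit in law.

The tangent cone at $0$ is $\{x_3\ge|x_1|\}$, which is circumscribed with $u=\sqrt2e_3$. By Lemma 4.1, Theorem 4.1 and uniqueness for the Skorokhod problem, the only path with zero action is $(0,te_3,\sqrt2\,t)$. Parts (b) and (c) of Theorem 3.1 would therefore force $\ell^\varepsilon(T)\to\sqrt2\,T$ in probability, which is false. Q.E.D.

### 6.2 Limitations

Theorem 6.1 rules out a law of large numbers, and the full principle with the functional (3.1), for general convex bodies. It does not decide whether such bodies admit a large deviations principle with some other functional.

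Nondegeneracy is used in Lemma 2.3 and in the changes of measure. The square shows that it matters, since the noise-free variation $\sqrt2\,t$ has infinite action for the diffusion.

Finally, we give no closed form for $J_1$ at a corner, or for $J_\infty$ when the noise is anisotropic and the cone is not circumscribed. In those cases $J_m$ is determined by its defining limit in the tangent cone.
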